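\documentclass[preprint,11pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\renewcommand{\O}{\mathsf{O}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the bound for the beltway problem over orthogonal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The beltway problem over orthogonal groups asks for a weighted sum of $k$ point masses in $\R^n$, given its autocorrelation over $\O(n)$.
For collision-free supports, Bendory, Edidin and Mickelin bounded the number of solutions by an explicit ratio of factorials, which equals one when the points have distinct magnitudes.
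We give a short, self-contained proof of their theorem: the ratio is the index of one permutation group in another, and inequivalent solutions occupy different cosets.
The argument also shows that binary signals obey the bound without the collision-free hypothesis, and that the bound is attained when $k\leq n$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

In the classical beltway problem, one is given the distances between $k$ points on a circle, without being told which distance belongs to which pair, and must find the points~\cite{lemke}.
With cryo-electron microscopy in mind, Bendory, Edidin and Mickelin~\cite{bem} posed a version in $\R^n$, in which the points carry weights and the data is their autocorrelation over the orthogonal group.
Their main theorem~\cite[Theorem~3.2]{bem} bounds the number of solutions when no orthogonal map carries one pair of the points to another. This paper gives a simpler proof of that theorem.

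\paragraph{Existing uniqueness results}
Boutin and Kemper~\cite{boutin} proved that $k\geq n+2$ generic points in $\R^n$ are determined, up to a rigid motion, by their unlabeled distances.
In~\cite{bkkms}, point masses in $\R^3$ that are pairwise linearly independent and have distinct magnitudes were recovered from the second moment of their tomographic projections.
Edidin and Suresh~\cite{edidin} settled a conjecture of~\cite{bem} by showing that a generic binary signal with $k>n\geq2$ points on a sphere is determined by its autocorrelation.
They quote the bound from~\cite{bem}, and we know of no proof of it besides the original one.

\paragraph{The original proof}
The argument of~\cite{bem} realizes the set of signals as a quotient of an open subset of a representation of $\O(n)$. It then passes to Gram matrices by a general theorem on second moments of representations~\cite[Theorem~2.3]{be}.
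Finally, it enumerates the possible Gram matrices entry by entry and divides by the number of reorderings of the support. This division relies on distinct reorderings of each solution having distinct Gram matrices.

\paragraph{Main contributions}
We identify the bound as the index of a group $H$ of permutations of the points in a group $G$ of permutations of the pairs. Every solution yields an element of $G$, and the coset of this element determines the solution.
The quotient variety and the representation theory are not needed, and Lagrange's theorem replaces the enumeration of matrices. In particular, we never have to ask whether a reordering fixes a Gram matrix, so the proof also covers binary signals with collisions.

Several ingredients come from earlier work. Reading the orbits of pairs from the second moment, and sorting the pairs by magnitudes, are ideas of~\cite{bem}. Cosets of point permutations among pair permutations were used by Boutin and Kemper to prove generic uniqueness~\cite[proof of Theorem~1.6]{boutin}. The recovery of weights from their off-diagonal products appears in~\cite[Section~2.4]{bkkms}.

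Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the theorem. The entire proof is in Section~\ref{sec:proof}. Section~\ref{sec:binary} contains the two complements on binary signals.

\section{Problem formulation}\label{sec:problem}

As in~\cite{bem}, a \emph{$\delta$-function} with $k$ points is a signal
\begin{equation}\label{eq:delta}
x=\sum_{i=1}^k w_i\delta_{t_i},
\end{equation}
where $t_1,\ldots,t_k\in\R^n$ are distinct and the weights $w_i$ are non-zero real numbers. It is \emph{binary} if every weight is one. For $g\in\O(n)$, put $g\cdot x=\sum_i w_i\delta_{gt_i}$.
The \emph{second moment}, or \emph{autocorrelation}, of $x$ is the signed measure $m_2(x)$ on $\R^n\times\R^n$ given by
\begin{equation}\label{eq:moment}
\int f\,dm_2(x)=\sum_{i,j=1}^k w_iw_j\int_{\O(n)}f(gt_i,gt_j)\,dg
\end{equation}
for bounded Borel functions $f$, where $dg$ is the Haar probability measure.
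Replacing $x$ by $g\cdot x$ or by $-x$ leaves~\eqref{eq:moment} unchanged.

\begin{definition}\label{def:solution}
A \emph{solution} of the beltway problem for the signal~\eqref{eq:delta} is a $\delta$-function $y$ with at most $k$ points such that $m_2(y)=m_2(x)$. Two solutions $y,y'$ are \emph{equivalent} if $y'=\pm g\cdot y$ for some $g\in\O(n)$.
\end{definition}

\section{Main result}\label{sec:main}

A \emph{pair} is a two-element subset of $\R^n$, and the pairs of a $\delta$-function are those contained in its support. Two pairs are \emph{congruent}, written $P\sim Q$, if $gP=Q$ for some $g\in\O(n)$.

\begin{definition}[\cite{bem}]
A finite subset of $\R^n$ is \emph{collision-free} if no two different pairs in it are congruent. It is \emph{radially collision-free} if its points have distinct magnitudes.
\end{definition}

The second condition implies the first, because congruent pairs have the same magnitudes.
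Let $z_1,\ldots,z_q$ be the different values among $\|t_1\|,\ldots,\|t_k\|$, and let $r_p$ be the number of times $z_p$ occurs.

\begin{theorem}[{\cite[Theorem~3.2]{bem}}]\label{thm:main}
Let $x$ be a $\delta$-function with $k\geq3$ points and collision-free support. Then the beltway problem for $x$ has at most
\begin{equation}\label{eq:bound}
N=\prod_{r_p\geq2}\frac{\binom{r_p}{2}!}{r_p!}\prod_{a<b\leq q}(r_ar_b)!
\end{equation}
inequivalent solutions. In particular, if the support is radially collision-free, then $N=1$ and every solution has the form $\pm g\cdot x$ with $g\in\O(n)$.
\end{theorem}

In~\cite{bem}, the bound is phrased in terms of $\O(n)$-orbits, and the sign ambiguity is pointed out separately, at the end of Section~3 of that paper.
The sign cannot be omitted: if $x$ has positive weights and radially collision-free support, then $N=1$, yet $x$ and $-x$ lie in different orbits.
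Two signals with positive weights are equivalent exactly when they lie in the same orbit, so for such signals the theorem counts $\O(n)$-orbits.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $E$ be the set of two-element subsets of $\{1,\ldots,k\}$. For $e=\{i,j\}\in E$, write $t_e=\{t_i,t_j\}$ and $w_e=w_iw_j$, and likewise for other signals. Call $\{\|t_i\|,\|t_j\|\}$ the \emph{color} of $e$.

Let $G$ be the group of permutations of $E$ that preserve colors, and let $H$ be the group of permutations $h$ of $\{1,\ldots,k\}$ with $\|t_{h(i)}\|=\|t_i\|$ for all $i$.
Since $k\geq3$, every singleton is the intersection of two members of $E$, so the action on $E$ embeds $H$ in $G$.
The color classes have sizes $\binom{r_p}{2}$ and $r_ar_b$ $(a<b)$, and $|H|=\prod_p r_p!$. Hence
\[
[G:H]=N .
\]
It therefore suffices to assign an element of $G$ to each solution, in such a way that solutions assigned to the same coset are equivalent.

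\paragraph{A solution yields an element of $G$}
Let $y=\sum_i v_i\delta_{s_i}$ be a solution. Given a pair $P$, take $f$ in~\eqref{eq:moment} to be the indicator of the compact, $\O(n)$-invariant set $\{(a,b):\{a,b\}\sim P\}$. After division by two, the equality $m_2(x)=m_2(y)$ gives
\begin{equation}\label{eq:mass}
\sum_{i<j\,:\,\{t_i,t_j\}\sim P}w_iw_j=\sum_{i<j\,:\,\{s_i,s_j\}\sim P}v_iv_j .
\end{equation}
As the support of $x$ is collision-free, its pairs lie in $\binom k2$ different congruence classes, and for each of these the left side is a single non-zero term. Each of these classes thus contains a pair of $y$.
But $y$ has at most $\binom k2$ pairs, so it has exactly one in each class, and exactly $k$ points. By~\eqref{eq:mass}, there is a permutation $\sigma$ of $E$ with
\begin{equation}\label{eq:match}
s_e\sim t_{\sigma(e)}\quad\text{and}\quad v_e=w_{\sigma(e)}\qquad\text{for all } e\in E .
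\end{equation}
Listing the two magnitudes of every pair records the magnitude of each point $k-1$ times, and by~\eqref{eq:match} the lists for $x$ and $y$ agree up to order.
We may therefore number the points of $y$ so that $\|s_i\|=\|t_i\|$ for all $i$. With this numbering, the permutation $\sigma$ in~\eqref{eq:match} preserves colors; that is, $\sigma\in G$.

\paragraph{The coset determines the solution}
Suppose that a second solution $y'=\sum_i v'_i\delta_{s'_i}$ yields $\sigma h$, where $h\in H$.
Renumbering $y$ by $(s_i,v_i)\mapsto(s_{h(i)},v_{h(i)})$ keeps $\|s_i\|=\|t_i\|$ and turns $\sigma$ into $\sigma h$, so we may assume that $h$ is the identity. Then
\[
\|s'_i\|=\|s_i\|,\qquad s'_i\cdot s'_j=s_i\cdot s_j,\qquad v'_iv'_j=v_iv_j\qquad(i\neq j).
\]
The first two equalities give $\|\sum_i c_is'_i\|=\|\sum_i c_is_i\|$ for all real $c_i$. Thus $s_i\mapsto s'_i$ defines a linear isometry between the spans, and any isometry between their orthogonal complements extends it to some $g\in\O(n)$.
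By the third equality, any two of the $k\geq3$ ratios $v'_i/v_i$ have product one, so the ratios are all $1$ or all $-1$.
Hence $y'=\pm g\cdot y$. \qed

\begin{remark}
The proof in~\cite{bem} compares $x$ with signals that have exactly $k$ points, and Definition~\ref{def:solution} includes these.
It also includes every $y$ with $m_2(y)=m_2(x)$ whose support is collision-free. Indeed, \eqref{eq:mass} then places a pair of $x$ in the class of each pair of $y$, so $y$ has at most $k$ points.
\end{remark}

\section{The bound for binary signals}\label{sec:binary}

We close with two consequences of the coset description. Section~\ref{sec:collisions} removes the collision-free hypothesis for binary signals, and Section~\ref{sec:sharp} shows that every coset can be occupied.

\subsection{Supports with collisions}\label{sec:collisions}

When the support has collisions, different orderings of it may share a Gram matrix. This does not affect the number of cosets.

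\begin{proposition}\label{prop:binary}
Let $x$ be any binary $\delta$-function with $k\geq3$ points. The binary $\delta$-functions $y$ with $m_2(y)=m_2(x)$ form at most $N$ orbits under $\O(n)$.
\end{proposition}

\begin{proof}
For binary signals, \eqref{eq:mass} says that $x$ and $y$ have equally many pairs in every congruence class. So $y$ has $k$ points, and we can choose a permutation $\sigma$ satisfying~\eqref{eq:match}. The remainder of Section~\ref{sec:proof} uses neither the collision-free hypothesis nor the uniqueness of $\sigma$.
\end{proof}

\subsection{Nearly orthogonal supports with $k\leq n$}\label{sec:sharp}

Remark~4.2 of~\cite{bem} raises the possibility of lowering the bound by using the positivity and the rank of a Gram matrix. For $k\leq n$, no smaller bound in terms of $r_1,\ldots,r_q$ exists.
We adapt the known device of permuting the edge lengths of a nearly regular simplex; see, for example,~\cite[Section~III.A]{jiao}.

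\begin{proposition}\label{prop:sharp}
Let $r_1,\ldots,r_q$ be positive integers with sum $k$, where $3\leq k\leq n$. There is a binary $\delta$-function with collision-free support, whose magnitudes have these multiplicities, for which the beltway problem has exactly $N$ inequivalent solutions.
\end{proposition}

\begin{proof}
Fix magnitudes $d_1,\ldots,d_k\geq1$ with the given multiplicities; these determine $G$ and $H$. Choose distinct numbers $c_e\in(0,1/k)$ for $e\in E$.
For $\sigma\in G$, consider the symmetric matrix with diagonal entries $d_i^2$ and off-diagonal entries $c_{\sigma(\{i,j\})}$.
It is strictly diagonally dominant, hence positive definite, so it is the Gram matrix of $k$ linearly independent vectors $s^\sigma_1,\ldots,s^\sigma_k\in\R^n$.
Let $y_\sigma$ be the binary signal supported on these vectors, and put $x=y_{\mathrm{id}}$. The support of $x$ is collision-free because the $c_e$ are distinct.

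The pair $e$ of $y_\sigma$ has the same magnitudes and inner product as the pair $\sigma(e)$ of $x$, so the two are congruent.
In~\eqref{eq:moment}, for a binary signal, the sum of the $(i,j)$ and $(j,i)$ terms depends only on the congruence class of the pair, and the $(i,i)$ term depends only on $d_i$. Thus $m_2(y_\sigma)=m_2(x)$.

If $y_\sigma$ and $y_\tau$ are equivalent, then $s^\tau_i=gs^\sigma_{h(i)}$ for some $g\in\O(n)$ and some permutation $h$. Comparing magnitudes gives $h\in H$. Comparing inner products gives $c_{\tau(e)}=c_{\sigma h(e)}$ for all $e$, so $\tau=\sigma h$.
The $N$ cosets therefore supply $N$ inequivalent solutions, and by Theorem~\ref{thm:main} there are no others.
\end{proof}

On a sphere, this gives $\binom k2!/k!$ solutions, compared with the lower bound $(k-1)!$ of~\cite[Proposition~5.2]{bem}. For instance, the upper bound of $30$ for four points on $S^3$ in~\cite[Example~5.3]{bem} is attained.

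\end{document}
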